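\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Exchange Argument for the Persistent Monitoring Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of a corrected form of the structure theorem of Cassandras, Ding and Lin for persistent monitoring by one agent on an interval. Suppose that no optimal trajectory stands still on a time interval, as is the case when singular arcs are excluded. Then every optimal trajectory has full speed almost everywhere and, after time zero, avoids each end point that is not a sampling point. The proof compares trajectories directly, needs no minimum principle, and allows sensing ranges to overlap. Two examples show that the corrections are needed: an end point that is a sampling point can be reached, and the number of switches can be infinite. Finite sequences of switching locations nevertheless always come arbitrarily close to the optimal cost.
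\end{abstract}

\section{Introduction}

A mobile sensor that watches a changing region larger than its field of view has to keep returning to places it has already seen. Cassandras, Ding and Lin \cite{CDL} cast this \emph{persistent monitoring} task as an optimal control problem. An agent of bounded speed moves in $[0,L]$. Uncertainty builds up in a queue at each of finitely many sampling points and is drained when the agent is near, and the cost is the average total queue content. Their main result is that, if singular arcs are excluded, an optimal agent always travels at top speed and turns around without touching $0$ or $L$. Its motion is then encoded by its switching locations, which they tune by Infinitesimal Perturbation Analysis (IPA).

Two kinds of proof have been used for results of this type. In \cite{CDL}, the minimum principle is applied with state constraints, and the costates are followed through their jumps. In \cite{CLD} and \cite{ZYAC}, this analysis is extended to several agents and to waiting. There the end point argument uses interior sampling points and assumes that certain events are not simultaneous. The second kind of proof replaces a piece of trajectory by one that stays closer to the point being sensed. It is used for some steps in \cite{ZYAC}, for a different uncertainty model in \cite{PAHC}, and for moving targets in \cite{HAC}. It is much simpler, but it requires targets so far apart that only one is sensed at a time. In \cite{CDL} many points are sensed at once, and approaching one of them means leaving another.

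In this paper, we make the comparison method work for arbitrary sampling points. The idea is to replace a short piece of trajectory by another with the \emph{same integral}. Away from finitely many locations, this leaves every queue unchanged at the end of the piece, and it changes the cost linearly. Three replacements, obtained by clipping lines of slope $-1$, $0$ and $1$, then show that the agent moves at full speed. One more clipping disposes of the end points. No costates, jump conditions or assumptions on simultaneous events are involved. The replacement of slope $0$ is the approach--wait--leave path of \cite{PAHC,HAC}, with the waiting position chosen to match the integral. The extremal role of the other two is familiar from the double integrator and from perfect splines \cite{dB}; we prove what we need.

Our statement departs from that of \cite{CDL} in two places, and in both the original is false even without singular arcs. First, we exclude an end point only when it is not a sampling point. Second, we do not assert that the total number of switches is finite. We prove that switches can accumulate only at finitely many known locations, and that fewer than $N$ switches suffice to come within $O(1/N)$ of the optimal cost. The IPA algorithm is an application of the theorem, and we do not revisit it.

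Section \ref{sec:form} sets up the model and Section \ref{sec:sol} proves the theorem. Section \ref{sec:ex} contains the two counterexamples, which the proof does not use. Section \ref{sec:ext} treats problems in which standing still is optimal, and Section \ref{sec:con} gives conclusions.

\section{Problem Formulation}\label{sec:form}

A \emph{trajectory} is a $1$-Lipschitz function $s:[0,T]\to[0,L]$ with $s(0)=0$, and its control is $u=\dot s$. The sampling points are $0\le\alpha_1\le\dots\le\alpha_M\le L$. With the agent at $x$, the net inflow to queue $i$ is
\[
g_i(x)=A_i-B\Bigl(1-\frac{|x-\alpha_i|}{r}\Bigr)^+,\qquad 0<A_i<B,
\]
where $r>0$ is the sensing range and $y^+=\max\{y,0\}$. The queue content $R_i\ge0$ is absolutely continuous, has a given initial value, and satisfies almost everywhere (a.e.)
\begin{equation}\label{eq:dyn}
\dot R_i=\begin{cases} g_i(s)&\text{if }R_i>0,\\ g_i(s)^+&\text{if }R_i=0.\end{cases}
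\end{equation}
Problem P1 of \cite{CDL} is to minimize, over all trajectories,
\[
J(s)=\frac1T\int_0^T\sum_{i=1}^M R_i(t)\,dt .
\]

The right side of \eqref{eq:dyn} is nonincreasing in $R_i$, so the solution is unique. It is given by the usual reflection formula for a fluid queue,
\begin{equation}\label{eq:refl}
R_i(t)=\max\Bigl\{R_i(0)+\int_0^t g_i(s),\ \max_{0\le\tau\le t}\int_\tau^t g_i(s)\Bigr\}.
\end{equation}
Indeed, this function has derivative $g_i(s)$ where it is positive, and at almost all of its zeros it has derivative $0$ and $g_i(s)\le0$. Formula \eqref{eq:refl} shows that lowering every $g_i(s(t))$ cannot raise the cost. It also gives
\begin{equation}\label{eq:lip}
|J(\tilde s)-J(s)|\le\frac{MBT}{2r}\,\max_t|\tilde s(t)-s(t)|,
\end{equation}
so the minimum $J^\star$ is attained, by the Arzel\`a--Ascoli theorem.

If $g_i(s)$ keeps a strict sign on a time interval $[a,b]$, then simply
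\begin{equation}\label{eq:sign}
R_i(t)=\Bigl(R_i(a)+\int_a^t g_i(s)\Bigr)^+,\qquad a\le t\le b.
\end{equation}
In this situation we call queue $i$ \emph{busy} on $[a,b]$ if $R_i(a)+\int_a^b g_i(s)\ge0$, so that the positive part in \eqref{eq:sign} can be dropped. We call it \emph{idle} if $R_i(a)=0$ and $g_i(s)<0$, so that it stays empty. A queue that is neither becomes empty at one time in $(a,b)$; it is busy before that time and idle after it.

Finally, let $Z$ be the finite set consisting of $0$, $L$, and the corners and zeros of the $g_i$, namely the points $\alpha_i$, $\alpha_i\pm r$ and $\alpha_i\pm r(1-A_i/B)$. A \emph{cell} is a component of $[0,L]\setminus Z$. On a cell, every $g_i$ is affine and has a strict sign.

\section{Structure of the Optimal Solution}\label{sec:sol}

We say that a trajectory \emph{halts} if it is constant on some time interval of positive length. It is a \emph{zigzag} on an interval if it consists there of finitely many pieces of slope $\pm1$.

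\begin{assumption}\label{as}
No optimal trajectory halts.
\end{assumption}

The analysis in \cite{CDL} sets aside the problems in which the costate $\lambda_s$ of the position vanishes on an interval. Since $u=\pm1$ there whenever $\lambda_s\ne0$, a halt is such a singular interval. Thus Assumption \ref{as} holds for every problem without singular arcs. It is also plainly necessary for part (i) below.

\begin{theorem}\label{thm}
Under Assumption \ref{as}, every optimal trajectory $s$ has the following properties.
\begin{enumerate}
\item[(i)] $|u(t)|=1$ for almost every $t$, and $s$ is a zigzag on every compact time interval on which it avoids $Z$.
\item[(ii)] For all $t\in(0,T]$, we have $s(t)\ne0$ if $\alpha_1>0$, and $s(t)\ne L$ if $\alpha_M<L$.
\end{enumerate}
\end{theorem}

The proof consists of Propositions \ref{p:cell}--\ref{p:end}. Each turns a violation into an optimal trajectory that halts.

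\subsection{Exchange analysis}

We begin with the motion inside a cell.

\begin{proposition}\label{p:cell}
Under Assumption \ref{as}, an optimal trajectory $s$ is a zigzag on every compact time interval on which it avoids $Z$.
\end{proposition}

\begin{proof}
Cut the interval into finitely many pieces $[a,b]$ such that each queue is busy or idle on $[a,b]$, and all points within distance $b-a$ of $s(a)$ lie in one cell. Suppose that $s$ is not a zigzag on one of these pieces.

Call a trajectory $\tilde s$ a \emph{competitor} if it equals $s$ outside $(a,b)$ and $D(t)=\int_a^t(\tilde s-s)$ vanishes at $t=b$. Since $g_i$ is affine on the cell, with slope $g_i'$, a competitor has the same integral $\int_a^b g_i$ as $s$. By \eqref{eq:sign}, idle queues stay idle, while busy queues stay busy and change by $g_i'D(t)$. In particular nothing changes after time $b$, and
\begin{equation}\label{eq:ex}
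J(\tilde s)-J(s)=\frac cT\int_a^b D(t)\,dt,\qquad c=\sum_{i\text{ busy}}g_i'.
\end{equation}

On $[a,b]$ we have $V\le s\le U$, with equality at both ends, for the zigzags
\[
V(t)=\max\{s(a)-(t-a),\,s(b)-(b-t)\},\qquad
U(t)=\min\{s(a)+(t-a),\,s(b)+(b-t)\}.
\]
For $v\in\{-1,0,1\}$, clip a line of slope $v$ between them:
\[
s_v(t)=\max\bigl\{V(t),\,\min\{U(t),\,\ell_v+vt\}\bigr\}.
\]
This function is $1$-Lipschitz and moves continuously from $V$ to $U$ as $\ell_v$ increases. We can therefore choose $\ell_v$ so that $s_v$ is a competitor.

The function $\ell_{-1}-t-s(t)$ is nonincreasing, so $s_{-1}-s$ is first $\ge0$ and then $\le0$. Hence $D\ge0$ for $s_{-1}$. In the same way, $D\le0$ for $s_1$. Neither $D$ vanishes identically, because $s_{\pm1}$ are zigzags on $[a,b]$ and $s$ is not. Optimality of $s$ and \eqref{eq:ex} now force $c=0$, so $s_0$ is optimal too.

Since $s$ is neither $V$ nor $U$, its integral lies strictly between theirs, so $s_0$ is neither $V$ nor $U$. The concave function $U-V$ is positive on $(a,b)$, so by continuity $V<s_0<U$ on some interval. There $s_0$ equals the constant $\ell_0$, contrary to Assumption \ref{as}.
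\end{proof}

The agent might still spend positive time in $Z$ without halting, on a Cantor-like set of times. This possibility is not discussed in \cite{CDL}. We remove it by collecting the scattered time into a single stop.

\begin{proposition}\label{p:null}
Under Assumption \ref{as}, if $s$ is optimal, then $\{t:s(t)=z\}$ has measure zero for every $z$.
\end{proposition}

\begin{proof}
Otherwise, by subdividing $[0,T]$, we find $[a,b]$ such that $E=\{t\in[a,b]:s(t)=z\}$ has measure $m>0$ and every queue with $g_i(z)\neq0$ is busy or idle on $[a,b]$. Put $\kappa_i=0$ for idle queues and $\kappa_i=g_i(z)$ for all others, and let $Q_i(t)=R_i(t)-\kappa_it$. Then $s$ and the $Q_i$ have derivative zero a.e.\ on $E$. They are therefore Lipschitz functions of the clock $\sigma(t)=|[a,t]\setminus E|$, say $s=\hat s\circ\sigma$ and $Q_i=\hat Q_i\circ\sigma$, where $\hat s$ is $1$-Lipschitz.

Let $\tau$ minimize $Q=\sum_iQ_i$ on the compact set $E$. The clock
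\[
\tilde\sigma(t)=\max\bigl\{t-a-m,\,\min\{t-a,\,\sigma(\tau)\}\bigr\}
\]
agrees with $\sigma$ at $a$ and $b$, and stops just once, for time $m$. Replace $s$ on $[a,b]$ by $\tilde s=\hat s\circ\tilde\sigma$. This trajectory makes the same excursions from $z$ in the same order, and halts at $z$ for time $m$.

Its queues are $\tilde R_i(t)=\kappa_it+\hat Q_i(\tilde\sigma(t))$, which agree with $R_i$ at $a$ and $b$. Indeed, if $\kappa_i=0$, this function copies $R_i$ on each excursion and is constant during the halt, as \eqref{eq:dyn} requires. If $\kappa_i\ne0$, it has derivative $g_i(\tilde s)$ and is nonnegative at $b$, so \eqref{eq:sign} applies. The excursions contribute equally to the integrals of $\hat Q_i\circ\sigma$ and $\hat Q_i\circ\tilde\sigma$, so
\[
T\bigl(J(\tilde s)-J(s)\bigr)=mQ(\tau)-\int_EQ(t)\,dt\le0 .
\]
Thus $\tilde s$ is optimal and halts, a contradiction.
\end{proof}

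Since $Z$ is finite, these two propositions prove part (i) of Theorem \ref{thm}. We turn to part (ii).

\begin{proposition}\label{p:end}
Under Assumption \ref{as}, an optimal trajectory $s$ does not reach $L$ if $\alpha_M<L$, and does not return to $0$ if $\alpha_1>0$.
\end{proposition}

\begin{proof}
If $s(t_0)=L>\alpha_M$, replace $s$ by $\min\{s,\alpha_M\}$. If $s(t_0)=0<\alpha_1$ with $t_0>0$, then, as $s$ does not halt, there is $t_1<t_0$ with $0<s(t_1)\le\alpha_1$; replace $s$ by $\max\{s,s(t_1)\}$ from time $t_1$ on. In both cases the new trajectory is at all times at least as close to every sampling point, so it is optimal by \eqref{eq:refl}. It is constant near $t_0$, a contradiction.
\end{proof}

This completes the proof of Theorem \ref{thm}.

\begin{remark}
The same clipping rules out $s(t_0)=L$ when there are sampling points at $L$, provided their queues are empty throughout some interval $(t_0-\delta,t_0]$. Replace $s$ by $L-\varepsilon$ on the component of $\{s>L-\varepsilon\}$ that contains $t_0$. For small $\varepsilon$, this component starts after $t_0-\delta$, the queues at $L$ stay empty on it, and the agent is closer to all other sampling points. The end point $0$ is treated in the same way.
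\end{remark}

\subsection{Reduction to switching locations}

Suppose that Assumption \ref{as} holds and that all sampling points lie in $(0,L)$. By Theorem \ref{thm}, an optimal trajectory with finitely many reversals is a zigzag that starts with $u=1$. It is determined by its switching locations $\theta_j\in(0,L)$, which satisfy $\theta_1>\theta_2<\theta_3>\cdots$. This is the parametrization of \cite{CDL}. Although finiteness can fail (Section \ref{sec:chat}), a standard approximation shows that the infimum over finite vectors $\theta$ is always $J^\star$. Neither hypothesis is needed for this.

\begin{proposition}\label{p:approx}
For every integer $N>2T/L$, there is a zigzag with fewer than $N$ switches that stays in $(0,L)$ for $t>0$ and has cost at most $J^\star+3MBT^2/(2rN)$.
\end{proposition}

\begin{proof}
Let $s$ be optimal and $\delta=T/N<L/2$. During $[k\delta,(k+1)\delta]$, take a straight step of length $\delta$ in the direction of $s((k+1)\delta)$, to the right in case of a tie. If that step would end outside $(0,L)$, take the opposite step, which ends inside. By induction, the distance to $s$ is at most $2\delta$ at all multiples of $\delta$. Indeed, a step of the first kind is taken toward a point at distance at most $3\delta$, and a step of the second kind away from a point at distance at most $\delta$. The distance is thus at most $3\delta$ at all times, and \eqref{eq:lip} applies.
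\end{proof}

\section{Examples}\label{sec:ex}

Both examples satisfy Assumption \ref{as}. They use coinciding sampling points, which the model of \cite{CDL} permits.

\subsection{An optimal trajectory that reaches an end point}

Let $L=r=1$, $T=3/2$, $B=4$ and all $A_i=1$. Take $\alpha_1=0$ with $R_1(0)=5$, and $\alpha_2=\dots=\alpha_5=1$ with $R_i(0)=13/8$. Then $g_1(x)=4x-3$ and $g_i(x)=1-4x$ for $i\ge2$, and queue $1$ can never empty. Under $s^\star(t)=1-|t-1|$, the other four queues empty at time $5/4$ and stay empty.

For any trajectory $s$, put $D(t)=\int_0^t(s-s^\star)$. Then $R_1-R_1^\star=4D$. For $i\ge2$, formula \eqref{eq:refl} gives $R_i-R_i^\star\ge-4D$ up to time $5/4$, and $R_i-R_i^\star\ge0$ afterwards. Hence
\[
T\bigl(J(s)-J(s^\star)\bigr)\ge4\int_0^{3/2}D-16\int_0^{5/4}D=\int_0^T\lambda\,(u-u^\star),
\]
where
\[
\lambda(t)=2\bigl(\tfrac32-t\bigr)^2-8\bigl((\tfrac54-t)^+\bigr)^2 .
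\]
We have $\lambda<0$ on $[0,1)$, where $u^\star=1$, and $\lambda>0$ on $(1,T)$, where $u^\star=-1$. So $s^\star$ is the unique optimal trajectory. The function $\lambda$ is its costate $\lambda_s$, so there is no singular interval, and yet $s^\star(1)=L$.

Proposition 1 of \cite{CDL}, which excludes the end points without any condition on the sampling points, is therefore false as stated. Its proof takes $\lambda_s$ to have a nonzero limit on arrival at the end point, whereas here $\lambda(1)=0$.

\subsection{A problem that requires infinitely many switches}\label{sec:chat}

This example exhibits chattering of the kind known from Fuller's problem \cite{ZB}. Let $L=4$, $r=B=2$, $T=3/2$, all $A_i=3/2$ and all $R_i(0)=0$. Take $\alpha_1=\dots=\alpha_5=1/2$, $\alpha_6=2$ and $\alpha_7=3$, and write $x=s-1$ and $R=R_1$.

The queue $R$ stays empty until the agent passes $s=1$, and after that there is no time to return to $s=1/2$. Thus $\dot R=x$ when $R>0$, and $\dot R=x^+$ when $R=0$. Moreover $\dot R_6=\frac12-x$ and $\dot R_7=\frac32-x^+$. Up to a constant, $TJ$ is therefore
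\[
K(x)=\int_0^T\bigl[5R-(T-t)(x+x^+)\bigr]\,dt .
\]

\textbf{No optimal trajectory halts.} Suppose that $x\equiv x_0$ on an interval starting at $t_1$. Shrinking the interval, we may assume that $R$ is positive throughout or zero throughout. For small $\varepsilon$, let $h$ be supported on $[t_1,t_1+4\varepsilon]$ and consist of a positive and then a negative triangle, of height $\varepsilon$ and slopes $\pm1$. Let $H(t)=\int_0^t h$, so that $0\le H\le\varepsilon^2$.
\begin{itemize}
\item If $x_0=0$, adding $h$ changes $R$ by $H$, and $K$ by $-(T-t_1)\varepsilon^2+O(\varepsilon^3)$.
\item If $x_0\ne0$ and $R>0$, subtracting $h$ changes $K$ by $-3\int H$ or $-4\int H$.
\item If $x_0\ne0$ and $R=0$, then $x_0<0$. Adding $h^+$ leaves $R$ unchanged and changes $K$ by $-\int(T-t)h^+$.
\end{itemize}
In each case the cost decreases, so Assumption \ref{as} holds. There are no other singular intervals either: inside a cell, the costate equations give $\ddot\lambda_s=c$ with $c$ as in \eqref{eq:ex}, and here $c\in\{-1,3,4\}$.

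\textbf{No zigzag is optimal.} Suppose that $x$ is an optimal zigzag. If $x\le0$ throughout, then $\min\{t-1,0\}$ is at least as good and halts, which is impossible. So the set $\{R>0\}$ is nonempty, and it has finitely many components. Let the last one have end points $a<e$. Then $x(a)=0$, and $x>0$ just after $a$.

If $e<T$, then $R=0$ and $x\le0$ on $[e,T]$. Replacing $x$ there by $\min\{0,x(e)+t-e\}$ does not raise $K$. The result cannot halt, so $T-e\le-x(e)$. At any $t\in(a,e)$ with $x(t)>0$, the speed bound gives $-x(e)\le e-t$, and hence
\begin{equation}\label{eq:time}
T-t\le2(e-t).
\end{equation}
This inequality is trivial if $e=T$.

Now replace $x$ by $x-\varepsilon x^+$ on $[a,T]$, and call the resulting admissible path $x_\varepsilon$. This does not raise $R$ at any time. For each fixed $t\in(a,e)$, it lowers $R(t)$ by exactly $\varepsilon\int_a^tx^+$ once $\varepsilon$ is small, since the queue then remains positive on $(a,t]$. By Fatou's lemma and \eqref{eq:time},
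\[
\liminf_{\varepsilon\downarrow0}\frac{K(x)-K(x_\varepsilon)}{\varepsilon}
\ge\int_a^e\bigl[5(e-t)-2(T-t)\bigr]x^+\,dt
\ge\int_a^e(e-t)\,x^+\,dt>0,
\]
which contradicts optimality. By Theorem \ref{thm}(i), every optimal trajectory of this problem therefore reverses direction infinitely often.

\section{Extensions}\label{sec:ext}

Assumption \ref{as} can fail, for instance when there is a single sampling point and the agent can reach it before time $T$. The exchange argument still shows that intermediate speeds are never needed; compare the Hamiltonian treatment of waiting in \cite{CLD}.

\begin{proposition}
Every instance of the problem has an optimal trajectory that is a zigzag on each compact time interval on which it avoids $Z$. For this trajectory, $|u|=1$ a.e.\ on $\{s\notin Z\}$ and $u=0$ a.e.\ on $\{s\in Z\}$.
\end{proposition}

\begin{proof}
The optimal trajectories form a compact set in the uniform norm. Choose one that maximizes $\int_0^T(T-t)s(t)\,dt$. If it were not a zigzag on one of the pieces $[a,b]$ in the proof of Proposition \ref{p:cell}, that proof would give $c=0$. Then $s_{-1}$ would be optimal and would increase the maximized quantity by $\int_a^bD>0$, a contradiction. The last assertion holds because a Lipschitz function has derivative zero a.e.\ on each level set.
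\end{proof}

The proof of Theorem \ref{thm} uses only that each $g_i$ is continuous and piecewise affine, with finitely many corners and zeros, and is nondecreasing in the distance to $\alpha_i$. It therefore also covers service rates and sensing ranges that depend on $i$.

\section{Conclusions}\label{sec:con}

When no optimal trajectory halts, direct comparisons show that an optimal agent moves at full speed almost everywhere and, after time zero, stays away from every end point that is not a sampling point. The condition on the sampling points cannot be dropped. Finite vectors of switching locations always approach the optimal cost but need not attain it. In our example with infinitely many switches, a zero of one $g_i$ coincides with a corner of another. We leave open whether an optimal trajectory with finitely many switches and waits always exists when there is no such coincidence.

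\end{document}
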